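# The complexity of approximating the minimum-norm common fixed point of a nonexpansive semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the strongly continuous one-parameter nonexpansive semigroups in an infinite-dimensional Hilbert space that have a common fixed point of norm at most one. We determine how many evaluations $T_rx$ are needed in the worst case to approximate their common fixed points, measuring the error by the resolvent residual. After $n$ evaluations the minimax root mean square residual is exactly $2^{-n/2}$ for randomized algorithms and exactly $1$ for deterministic ones. For $0<\varepsilon\le\delta\le 1/2$, the randomized complexity of finding a point with residual at most $\varepsilon$, whose norm exceeds that of the minimum-norm common fixed point by at most $\delta$, is of order $\delta^{-1}+\log(1/\varepsilon)$. A restarted Mann–Halpern iteration with random times attains this order, using total semigroup time $O(\varepsilon^{-1-\kappa})$ for any prescribed $\kappa>0$. No asymptotic regularity is assumed.

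**AMS subject classifications:** 47H20, 47J25, 68Q25

**Key words:** nonexpansive semigroup, minimum-norm common fixed point, oracle complexity, randomized algorithm

## 1. Introduction

Evolution equations governed by monotone operators generate nonexpansive semigroups, whose common fixed points are the equilibria. Let $\Gamma=\{T_t\mid t\ge0\}$ be a strongly continuous nonexpansive semigroup on a closed convex subset $C$ of a real Hilbert space $H$, and suppose that $F:=\bigcap_{t\ge 0}Fix(T_t)\ne\emptyset$. We study the problem

$$\text{find } x^*:=P_F0, \tag{1}$$

where $P_F$ is the metric projection onto $F$.

Early methods, such as that of Shimizu and Takahashi [13], use integrals of orbits. Later methods use one value of the semigroup per step; see Suzuki [14]. Aleyner and Censor [1] studied the iteration

$$x_{k+1}=t_ku+(1-t_k)T_{r_k}x_k,\qquad u\in C.$$

To solve (1) even when $0\notin C$, Tang, Cai and Liu [15] proposed

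$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kP_C\big((1-t_k)T_{r_k}x_k\big). \tag{2}$$

For suitable parameters they proved that $x_k\to x^*$, provided that $\Gamma$ is uniformly asymptotically regular in the sense that

$$\vartheta(r):=\sup_{s\ge0,\;x\in C}\|T_sT_rx-T_rx\|\to0\quad\text{as } r\to\infty. \tag{3}$$

Condition (3) already fails for the rotations of a disc.

These theorems do not say how many evaluations of the semigroup are needed. Kohlenbach and Koutsoukou-Argyraki [8] obtained rates of asymptotic regularity for semigroups, but these depend on a modulus of equicontinuity in time.

For a single nonexpansive mapping $T$, the answer is known. Halpern's iteration gives $\|x_n-Tx_n\|=O(1/n)$ by Lieder [10], and Park and Ryu [12] showed that this is optimal for deterministic methods. According to Jang and Ryu [7], access to derivatives does not help.

A semigroup offers a different resource, the choice of the time $r$. For unitary groups, the rodeo algorithm of Choi et al. [6] uses products of factors $\frac12(I+T_r)$ with random $r$ to suppress unwanted spectral components exponentially. Random times are also used against resonances in Hamiltonian Monte Carlo [3]. The analysis in [6] rests on the spectral theorem, which is not available for nonlinear semigroups.

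In this paper we determine the complexity of (1) over all semigroups as above with $\|x^*\|\le1$. We use the resolvent residual $\rho(x)$ of Section 2, which is equivalent to $\max_{0\le t\le1}\|T_tx-x\|$. For $\dim H=\infty$ we prove the following.

(i) The minimax root mean square residual after $n$ evaluations is exactly $2^{-n/2}$. It is approached by (2) with $\alpha_k=\frac12$, $t_k=0$ and random times whose laws depend on $n$. In the worst case, deterministic algorithms gain nothing from any fixed number of evaluations (Corollary 1).

(ii) For $0<\varepsilon\le\delta\le\frac12$, the number of evaluations needed to obtain $\rho(x)\le\varepsilon$ and $\|x\|\le\|x^*\|+\delta$ with probability at least $2/3$ is of order $\delta^{-1}+\log(1/\varepsilon)$. Restarted weighted means of (2) attain this order (Theorem 5).

(iii) For every $\kappa>0$, the order in (ii) is attained with $\sum r_k=O(\varepsilon^{-1-\kappa})$. Every algorithm needs total time of order at least $\varepsilon^{-1}$ as $\varepsilon\to0$ (Theorem 5).

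The upper bounds hold in every Hilbert space. The lower bounds allow arbitrary adaptive choices of times and points. As a by-product, we find the optimal order of convergence in norm under (3) (Corollary 2).

## 2. Preliminaries

We shall use the identity

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2. \tag{4}$$

For a random vector or number $X$, put $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The symbol $\lesssim$ denotes an inequality up to an absolute constant.

**Definition 1.** *A semigroup on $C$ is a family of nonexpansive mappings $T_t:C\to C$, $t\ge0$, such that $T_0=I$, $T_{t+s}=T_tT_s$, and $t\mapsto T_tx$ is continuous for every $x\in C$. We always assume $F\neq\emptyset$. The semigroup is admissible if $\|x^*\|\le1$.*

The first lemma is the generation theorem of Kōmura and Crandall–Pazy, with its standard estimates.

**Lemma 1** (See [4, Chapters III and IV]). *Every semigroup on $C$ is generated by $-A$ for a unique maximal monotone operator $A$ with $\overline{D(A)}=C$. Moreover, $F=A^{-1}0$, and for $w\in Av$, $x\in C$ and $t\ge0$,*

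$$\|T_tv-v\|\le t\|w\|, \tag{5}$$

$$\|T_tx-v\|^2\le\|x-v\|^2-2\int_0^t\langle w,T_sx-v\rangle\,ds. \tag{6}$$

For $\lambda>0$, put

$$J_\lambda=(I+\lambda A)^{-1},\qquad \rho_\lambda(x)=\|x-J_\lambda x\|,\qquad\rho=\rho_1.$$

Both $J_\lambda$ and $I-J_\lambda$ are nonexpansive on $H$. Hence $\rho_\lambda$ is 1-Lipschitz and $\rho_\lambda(x)\le\operatorname{dist}(x,F)$. Our algorithms never evaluate $A$ or $J_\lambda$.

**Lemma 2.** *Let $x\in C$. Then*

$$\tfrac12\rho(x)\le\max_{0\le t\le1}\|T_tx-x\|\le3\rho(x). \tag{7}$$

*If $r$ is exponentially distributed with mean $\ell$, then for all $w\in Av$,*

$$\mathbb E\|T_rx-v\|^2+2\ell\langle w,\mathbb E\,T_rx-v\rangle\le\|x-v\|^2. \tag{8}$$

**Proof.** Take $v=J_1x$ and $w=x-v$. By (5), $\|T_tx-x\|\le(2+t)\|w\|$. By (6) with $t=1$,

$$0\le-\|w\|^2-2\int_0^1\langle w,T_sx-x\rangle\,ds.$$

This proves (7). For (8), put $t=r$ in (6) and use $\mathbb E\int_0^r\varphi(s)\,ds=\ell\,\mathbb E\varphi(r)$. □

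**Definition 2.** *An algorithm with $n$ evaluations knows $C$ but not $\Gamma$. For $i=1,\dots,n$ it chooses $(r_i,x_i)\in[0,\infty)\times C$ and receives $T_{r_i}x_i$. It then returns a point $\hat x=x_{n+1}\in C$. Each choice is a measurable function of the previous answers and a random seed. The algorithm is deterministic if it does not use the seed. Its total time is $\sum r_i$.*

The next two lemmas are needed for the lower bounds.

**Lemma 3.** *Let $h\in(0,1)$ be irrational, and let $\chi=h^{-1/2}\mathbf 1_{[0,h]}$ on $\mathbb R/\mathbb Z$. Let $N\ge1$, $\beta>0$ and $0<B<h/\beta-h$. There is an integer $K$ such that*

$$2\sum_{k=1}^K|\hat\chi(k)|^2\,\Big|\sum_{j=1}^Nc_je^{-2\pi \mathrm iks_j}\Big|^2\ge B$$

*whenever the $c_j$ are real, $\sum c_j=1$, and $\bigcup_j(s_j+[0,h])$ has measure at most $\beta$.*

**Proof.** Otherwise, choose a counterexample for every $K$, and let $p_K(k)$, $k\in\mathbb Z$, denote its exponential sum. No $\hat\chi(k)$ vanishes, so $\{p_K(k)\}_K$ is bounded for each $k$. Along a subsequence, $p_K\to p$ pointwise and the nodes converge to points $s_1,\dots,s_N$. The union $\Sigma$ of the limiting arcs has measure at most $\beta$. Moreover,

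$$p(0)=1,\qquad\sum_{k\ne0}|p(k)\hat\chi(k)|^2\le B.$$

Passing to the limit in the linear recurrences satisfied by the $p_K$, we see that $p$ satisfies the recurrence with characteristic polynomial $\prod_j(X-e^{-2\pi \mathrm is_j})$. Hence $p(k)=\sum_jP_j(k)e^{-2\pi \mathrm iks_j}$ with polynomials $P_j$. Thus $p$ is the Fourier transform of a distribution supported in $\{s_1,\dots,s_N\}$.

The convolution of this distribution with $\chi$ is a function $f\in L^2$ supported in $\Sigma$, with $\int f=\sqrt h$ and $\int|f|^2\le h+B$. The Cauchy–Schwarz inequality gives $h\le\beta(h+B)$, a contradiction. □

**Lemma 4.** *Let $\{U_t\}$ be an orthogonal group on a real Hilbert space $G$. Let $v\in G$ and $\widetilde T_t\xi=U_t(\xi+v)-v$. Let $Z$ be a $U$-invariant subspace containing vectors $g_1,\dots,g_{n+1}$. Suppose that $V_0=\{0\}$ and*

$$\xi_i\in V_{i-1}+\mathbb Rg_i\quad(i\le n+1),\qquad V_i=V_{i-1}+\mathbb R\xi_i+\mathbb R\widetilde T_{r_i}\xi_i\quad(i\le n).$$

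*Let $S_i$ be the set of subset sums of $r_1,\dots,r_i$, with $S_0=\{0\}$. Then for each $i\le n+1$ there are real numbers $c_s$ such that*

$$\xi_i+v\in\sum_{s\in S_{i-1}}c_sU_sv+Z,\qquad\sum_s c_s=1. \tag{9}$$

**Proof.** Let $W_i=\operatorname{span}\{U_sv-v\mid s\in S_i\}$. Since $\widetilde T_{r_i}$ maps $W_{i-1}+Z$ into $W_i+Z$, induction gives $\xi_i\in W_{i-1}+Z$ and $V_i\subset W_i+Z$. □

## 3. Main results

We begin with (2) for $\alpha_k=\frac12$ and $t_k=0$.

**Theorem 1.** *Let $\Gamma$ be a semigroup on $C$, and let $x_0\in C$, $n\geq 1$ and $0<\theta\le\frac12$. Let $r_0,\dots,r_{n-1}$ be independent exponential variables with $\mathbb Er_k=\theta^{1-3(n-k)}$, and put $x_{k+1}=\frac12(x_k+T_{r_k}x_k)$. Then*

$$\|\rho(x_n)\|_2\le\Big(\frac{1+3\theta}{\sqrt2}\Big)^n\operatorname{dist}(x_0,F).$$

**Proof.** Let $x\in C$ and $\lambda>0$. Let $r$ be exponential with mean $\ell=\theta\lambda$, and put $x'=\frac12(x+T_rx)$ and $\mu=\theta^3\lambda$. It suffices to prove

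$$\|\rho_\mu(x')\|_2\le\frac{1+3\theta}{\sqrt2}\,\rho_\lambda(x), \tag{10}$$

since this can be applied conditionally on $x_k$ with $\lambda=\theta^{-3(n-k)}$. Put

$$p=J_\lambda x,\quad a=\frac{x-p}{\lambda}\in Ap,\quad\eta=\|x-p\|,\quad m=\mathbb E\,T_rx,\quad q=\frac{p+m}2.$$

Step 1. We estimate $x'-q$. By (5), $\|T_rx-p\|\le(1+r/\lambda)\eta$. Therefore $\|m-p\|\le(1+\theta)\eta$ and

$$\mathbb E\|T_rx-m\|^2\le\mathbb E\|T_rx-p\|^2\le(1+2\theta+2\theta^2)\eta^2.$$

In the decomposition $x'-q=\frac12(x-p)+\frac12(T_rx-m)$, the last term has mean zero. Hence

$$\mathbb E\|x'-q\|^2\le\tfrac12(1+\theta+\theta^2)\eta^2\le\tfrac12(1+\theta)^2\eta^2.$$

Step 2. We show that $q$ is almost fixed on the time scale $\mu$. Let $v=J_\mu q$ and $w=(q-v)/\mu\in Av$. Since $p=J_\mu(p+\mu a)$,

$$\|v-p\|\le\|q-p\|+\mu\|a\|\le\Big(\frac{1+\theta}2+\theta^3\Big)\eta\le\eta.$$

In particular, $\|x-v\|\le2\eta$. From (8) and the monotonicity of $A$, respectively, we obtain

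$$\langle w,m-v\rangle\le\frac{2\eta^2}\ell,\qquad\langle w,p-v\rangle\le\langle a,p-v\rangle\le\frac{\theta\eta^2}\ell.$$

Averaging these inequalities gives $\|q-v\|^2/\mu\le2\eta^2/\ell$, that is, $\rho_\mu(q)\le\sqrt2\,\theta\eta$.

Since $\rho_\mu(x')\le\|x'-q\|+\rho_\mu(q)$, the two steps prove (10). □

We next show that the factor $1/\sqrt2$ cannot be improved and that randomness is necessary. We use the resisting oracle method of [11], and a reduction to span methods by a random rotation in the spirit of [5].

**Theorem 2.** *Let $\dim H=\infty$ and $0<\gamma<1$, and consider an algorithm with $n$ evaluations. Each of the following statements holds for some admissible semigroup of affine isometries.*

*(i) With probability at least $1-\gamma$, we have $\rho(\hat x)\ge(1-\gamma)2^{-n/2}$.*

*(ii) If the total time never exceeds $\Theta>0$, then $\rho(\hat x)\ge1/(3+12\Theta)$ with probability at least $1-\gamma$.*

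*(iii) If the algorithm is deterministic, then $\rho(\hat x)\ge1-\gamma$.*

**Proof.** Steps 1–3 prove (i) and (ii). Steps 4 and 5 prove (iii).

Step 1. We construct a random semigroup. The parameters $h,\beta,B,\Omega,D$ will be fixed in Step 3. Take $K$ from Lemma 3 with $N=2^n$. Regard $G=\bigoplus_{k=1}^K\mathbb C^D$ as a real Hilbert space, and let $U_t$ multiply the $k$th component by $e^{-2\pi \mathrm ik\Omega t}$. Fix a unit vector $\mathbf e\in\mathbb C^D$, and let $v$ have components $\sqrt2\,\hat\chi(k)\mathbf e$. Then $\|v\|\le1$.

Let $C$ be a subspace of $H$ of the same dimension as $G$, and let $O:G\to C$ be a Haar distributed linear isometry. With $\widetilde T_t$ as in Lemma 4, put $T_t=O\widetilde T_tO^{-1}$. The only common fixed point is $-Ov$.

On a component rotating with angular speed $\omega$, the map $I-J_1$ multiplies the distance from the centre by $|\omega|/\sqrt{1+\omega^2}$. All speeds here are at least $\Omega$, so

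$$\rho(O\xi)\ge\frac{\Omega}{1+\Omega}\|\xi+v\|. \tag{11}$$

Step 2. We describe the output. Fix the seed, put $\xi_i=O^{-1}x_i$, and define $V_i$ as in Lemma 4. Reveal successively $\xi_1$, the answer $O\widetilde T_{r_1}\xi_1$, then $\xi_2$, and so on. Each time we reveal the value of $O$ or $O^{-1}$ at a vector determined by the previous information.

By invariance of Haar measure and induction, just before $\xi_i$ is revealed, $O$ is conditionally uniform among the isometries with the known restriction to $V_{i-1}$. Thus $\xi_i$ is a known vector of $V_{i-1}$ plus a known multiple of a uniform unit vector in $V_{i-1}^\perp$. Give this unit vector an independent chi distributed length, and add an independent standard Gaussian vector of $V_{i-1}$. This produces independent standard Gaussian vectors $g_1,\dots,g_{n+1}$ of $G$ with $\xi_i\in V_{i-1}+\mathbb Rg_i$. If the known multiple is zero, we simply draw $g_i$ afresh.

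Let $Z_k$ be the complex span of the $k$th components of the $g_i$, and let $Z=\bigoplus_k Z_k$. This subspace is $U$-invariant. For $D>n+1$, symmetry gives $\mathbb E\|P_{Z_k}\mathbf e\|^2=(n+1)/D$. Hence, for $0<\eta<1$, with probability at least $1-K(n+1)/(D\eta)$ we have $\operatorname{dist}(\mathbf e,Z_k)^2\ge1-\eta$ for all $k$. On this event, (9) gives

$$\|\xi_{n+1}+v\|^2\ge2(1-\eta)\sum_{k=1}^K|\hat\chi(k)|^2\Big|\sum_{s\in S_n}c_se^{-2\pi \mathrm ik\Omega s}\Big|^2. \tag{12}$$

Step 3. We choose the parameters. For (i), take $\beta=2^nh$. The condition on the arcs in Lemma 3 is then automatic, and for small $h$ the number $B$ can be arbitrarily close to $2^{-n}$. For small $\eta$ and large $\Omega$, (11) and (12) give the required bound.

For (ii), take $\Omega=1/(4\Theta)$, so that all nodes $\Omega s$ lie in $[0,\frac14]$. Take an irrational $h\in(\frac15,\frac14)$, and put $\beta=\frac12$, $B=\frac15$ and $\eta=\frac13$. Then $\|\xi_{n+1}+v\|\ge\frac13$, and (11) gives the required bound.

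In both cases, choose $D$ last, so large that the event has probability at least $1-\gamma$. By Fubini's theorem, there is a fixed $O$ for which the bound holds with probability at least $1-\gamma$ over the seed.

Step 4. We run a deterministic algorithm on an auxiliary model, with $C=H$. For a probability measure $\sigma$ on $[0,\infty)$, let

$$G_\sigma=L^2(\sigma;\mathbb C)\oplus Z,\qquad Z=\mathbb R^{n+1},$$

regarded as a real Hilbert space. Let $U_t$ act by multiplication by $e^{\mathrm i\omega t}$ on the first summand and trivially on $Z$. Let $v$ be the constant function $1$, and let $g_1,\dots,g_{n+1}$ be the standard basis of $Z$. We first use

$$\sigma=(1-\gamma)\delta_0+\gamma e^{-\omega}\,d\omega.$$

We construct a linear isometry $O$ while the algorithm runs. Suppose that $O:V_{i-1}\to H$ has been defined when $x_i$ is chosen. If $x_i\notin O(V_{i-1})$, send $g_i$, which is orthogonal to $V_{i-1}$, to the normalized component of $x_i$ orthogonal to $O(V_{i-1})$. In either case, $x_i=O\xi_i$ with $\xi_i\in V_{i-1}+\mathbb Rg_i$. If $i\le n$, extend $O$ isometrically to $V_i$ and answer $O\widetilde T_{r_i}\xi_i$. At the end, extend $O$ to

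$$Y=\operatorname{span}\{U_sv\mid s\in S_n\}\oplus Z.$$

By (9), the first component of $\xi_{n+1}+v$ equals $1$ at $\omega=0$. Its norm is therefore at least $\sqrt{1-\gamma}$.

Step 5. We reproduce the same answers using only high frequencies. Fix $\Omega>0$, and put

$$\Phi(\omega)=\big(\cos\omega(s-s')\big)_{s,s'\in S_n},\qquad Q=\operatorname{conv}\Phi([\Omega,\infty)).$$

Since $\Phi$ is almost periodic, $\Phi([0,\infty))\subset\overline Q$, so $\int\Phi\,d\sigma\in\overline Q$. Suppose that an affine function is nonnegative on $\overline Q$ and vanishes at $\int\Phi\,d\sigma$. Since $\sigma$ has full support, this function vanishes on $\Phi([0,\infty))$, and hence on $\overline Q$. Therefore $\int\Phi\,d\sigma$ lies in the relative interior of $\overline Q$, which is contained in $Q$. Thus

$$\int\Phi\,d\sigma=\int\Phi\,d\sigma'$$

for some finitely supported probability measure $\sigma'$ on $[\Omega,\infty)$.

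Use primes for the model built from $\sigma'$. The last identity says that $\{U_sv\}_{s\in S_n}$ and $\{U'_sv'\}_{s\in S_n}$ have the same Gram matrix. Hence $U_sv\mapsto U_s'v'$, together with the identity on $Z$, defines a linear isometry $\iota:Y\to G_{\sigma'}$. By (9) and the inclusion $S_{i-1}+r_i\subset S_n$,

$$\iota\widetilde T_{r_i}\xi_i=\widetilde T'_{r_i}\iota\xi_i\qquad(i\le n).$$

Extend $O\iota^{-1}$ to an isometric embedding of the finite-dimensional space $G_{\sigma'}$ into $H$. Transfer $\widetilde T'_t$ to its image, and let it act trivially on the orthogonal complement. The resulting semigroup is admissible and gives exactly the answers of Step 4, so the output is the same. As in (11),

$$\rho(\hat x)\ge\frac\Omega{1+\Omega}\sqrt{1-\gamma}.$$

For large $\Omega$ this proves (iii). □

**Corollary 1.** *Let $\dim H=\infty$. With the supremum taken over all admissible semigroups and the infimum over algorithms with $n$ evaluations,*

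$$\inf_{\text{randomized}}\ \sup_\Gamma\|\rho(\hat x)\|_2=2^{-n/2},\qquad\inf_{\text{deterministic}}\ \sup_\Gamma\rho(\hat x)=1.$$

**Proof.** The lower bounds follow from Theorem 2. We have $\rho(P_C0)\le\|P_C0-x^*\|\le1$, which gives the deterministic upper bound. For the randomized one, apply Theorem 1 with $x_0=P_C0$ and let $\theta\to0$. □

We now turn to the minimum-norm requirement. We use (2) with $\alpha_k=\frac12$ and $t_k=4/(k+4)$, written as

$$x_1=P_C0,\quad y_k=T_{r_k}x_k,\quad u_k=P_C((1-t_k)y_k),\quad x_{k+1}=\tfrac12(x_k+u_k). \tag{13}$$

As in stochastic gradient methods [9], we average with linearly growing weights:

$$\bar y_n=\sum_{k=1}^n\pi_ky_k,\qquad\pi_k=\frac{2(k+3)}{n(n+7)}.$$

**Theorem 3.** *There is an absolute constant $c\ge1$ with the following property. Let $\Gamma$ be a semigroup on $C$, let $\Lambda>0$, and let the $r_k$ in (13) be independent exponential variables with means $4\Lambda/k$. Then, for $n\ge1$:*

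*(i) $\|\bar y_n\|\le(1+16/n)\|x^*\|$ for every realization;*

*(ii) $\|\bar y_n-J_\Lambda0\|_2\le c\,\rho_\Lambda(0)/\sqrt n$;*

*(iii) $\|\rho_{\Lambda/n}(\bar y_n)\|_2\le c\,\rho_\Lambda(0)/n$.*

**Proof.** We apply one inequality to three different comparison points.

Step 1. We derive the inequality. For $v\in C$, put $D_k(v)=\|y_k-v\|^2-\|x_k-v\|^2$. Using (4) twice and the nonexpansiveness of $P_C$, we get

$$\begin{aligned}\|x_{k+1}-v\|^2\le{}&\Big(1-\frac{t_k}2\Big)\|x_k-v\|^2+\frac{t_k}2\big(\|v\|^2-(1-t_k)\|y_k\|^2\big)\\&+\frac{1-t_k}2D_k(v)-\frac14\|x_k-u_k\|^2.\end{aligned}$$

Multiply by $(k+3)(k+4)$ and sum. Since $\|x_1-v\|\le\|v\|$,

$$\begin{aligned}&(n+3)(n+4)\|x_{n+1}-v\|^2+\frac14\sum_{k=1}^nk^2\|x_k-u_k\|^2\\&\qquad\le12\|v\|^2+\sum_{k=1}^n2(k+3)\Big[\|v\|^2-(1-t_k)\|y_k\|^2+\frac k4D_k(v)\Big].\end{aligned} \tag{14}$$

This holds for all $v\in C$ and all choices of the times.

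Step 2. We take $v=x^*$. Put $R=\|x^*\|$. Induction gives $\|x_k-x^*\|\le R$, so $\|y_k\|\le2R$. Also, $D_k(x^*)\le0$ and $2(k+3)t_k\le8$. Hence

$$(n+3)(n+4)\|x_{n+1}-x^*\|^2+\sum_{k=1}^n2(k+3)\big(\|y_k\|^2-R^2\big)\le32(n+3)R^2. \tag{15}$$

By convexity, $\|\bar y_n\|^2\le(1+32/n)R^2$, which proves (i).

Step 3. We take $v=z:=J_\Lambda0$. Put $b=\|z\|=\rho_\Lambda(0)$, and note that $-z/\Lambda\in Az$. By (8), the expectation of the bracket in (14) is at most

$$\mathbb E\big[2\langle z,y_k\rangle-(1-t_k)\|y_k\|^2\big]-b^2\le\frac{b^2}{1-t_k}-b^2=\frac{4b^2}k.$$

Thus, for every $n\ge 0$, the left-hand side of (14) has expectation at most $32(n+3)b^2$. Consequently,

$$\|x_k-z\|_2\lesssim\frac b{\sqrt k},\qquad\sum_{k=1}^nk^2\|x_k-u_k\|_2^2\lesssim nb^2. \tag{16}$$

By (5), $\|y_k-z\|\le\|x_k-z\|+r_kb/\Lambda$. Therefore $\|y_k-z\|_2\lesssim b/\sqrt k$ and $\|y_k\|_2\lesssim b$. Since $\pi_k\le8k/n^2$, assertion (ii) follows.

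Step 4. We bound the sampling errors. Let $\mathbb E_k$ denote integration over $r_k$ with the earlier times fixed. Put

$$m_k=\mathbb E_ky_k,\quad\zeta_k=y_k-m_k,\quad\bar m=\sum_{k=1}^n\pi_km_k,\quad\Xi=\sum_{k=1}^nk(k+3)\zeta_k.$$

We have

$$\|\zeta_k\|_2\le\|y_k-x_k\|_2\le\|x_k-u_k\|_2+t_k\|y_k\|_2.$$

Thus (16) gives $\sum_{k\le n}k^2\|\zeta_k\|_2^2\lesssim nb^2$. The $\zeta_k$ are martingale differences, and hence orthogonal, so

$$\|\bar y_n-\bar m\|_2\lesssim n^{-3/2}b,\qquad\|\Xi\|_2\lesssim n^{3/2}b. \tag{17}$$

Step 5. We take a random comparison point. Let $\Delta_k=D_k(z)-\mathbb E_kD_k(z)$, which has mean zero. Observe that $D_k(v)=D_k(z)+2\langle y_k-x_k,z-v\rangle$. Hence (8) gives, for every realization and simultaneously for all $w\in Av$,

$$\frac k4D_k(v)\le-2\Lambda\langle w,m_k-v\rangle+\frac k4\Delta_k+\frac k2\langle\zeta_k,z-v\rangle. \tag{18}$$

We may therefore choose $v=J_{\Lambda/n}\bar y_n$ and $w=n(\bar y_n-v)/\Lambda$. Since $z=J_{\Lambda/n}(z-z/n)$, part (ii) gives $\|v-z\|_2\lesssim b/\sqrt n$ and $\|v\|_2\lesssim b$. With $d=\|\bar y_n-v\|$, we have

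$$\|v\|^2-\sum_k\pi_k\|y_k\|^2\le\|v\|^2-\|\bar y_n\|^2\le2\|v\|d,$$

$$\Lambda\langle w,\bar m-v\rangle\ge nd^2-nd\,\|\bar y_n-\bar m\|.$$

Insert (18) into (14), bound the left-hand side of (14) below by zero, divide by $n(n+7)$ and take expectations. The terms $\Delta_k$ disappear, and we obtain

$$\begin{aligned}2n\|d\|_2^2\le{}&2\|d\|_2\big(\|v\|_2+n\|\bar y_n-\bar m\|_2\big)\\&+\frac1{n^2}\Big(12\|v\|_2^2+8\sum_{k=1}^n\|y_k\|_2^2+\|\Xi\|_2\|z-v\|_2\Big).\end{aligned}$$

By (17), $n\|d\|_2^2\lesssim b\|d\|_2+b^2/n$. Hence $\|d\|_2\lesssim b/n$, which is (iii). □

The order $1/n$ for the norm cannot be improved, even for gradient flows that stop in finite time. We hide a chain of directions at random, as in [11, 16]. The additional difficulty is that one evaluation runs a whole trajectory, which could uncover the entire chain. We prevent this by using a pair of coordinates for each link.

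**Theorem 4.** *Let $\dim H=\infty$ and $0<\gamma<1$. For every algorithm with $n\ge1$ evaluations there is an admissible semigroup, with $T_t=T_1$ for all $t\ge1$, such that with probability at least $1-\gamma$,*

$$\|\hat x\|-\|x^*\|+5\rho(\hat x)\ge\frac1{80n}\qquad\text{and}\qquad\|\hat x-x^*\|\ge\frac1{80\sqrt n}.$$

**Proof.** Let $C$ be the closed unit ball of $\mathbb R^d\subset H$, and fix a unit vector $e_0\in\mathbb R^d$. We measure norms from $e_0$, so that $x^*=P_Fe_0$. Translation by $-e_0$ then gives the statement.

Step 1. We define the semigroup. Put $m=2n$, and choose $\tau>0$ with

$$(2m+1)\tau\le\frac1{70n}-\frac1{80n}.$$

Let $p_1,q_1,\dots,p_m,q_m$ be orthonormal vectors in $\mathbb R^d$ orthogonal to $e_0$. Write $s=\langle x,e_0\rangle$, $a_j=\langle x,p_j\rangle$ and $b_j=\langle x,q_j\rangle$. Define

$$g_j(x)=\max\{11(s-2j\tau-a_j),\ 3(s-2j\tau)+a_j-b_j\},$$

$$f_k=\max\{0,\ 3^{m-1}g_1,\dots,3^{m-k}g_k\}.$$

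Each $f_k$ is convex. Its subdifferential at a point is the convex hull of the gradients of the affine pieces active there. Since $f_k(0)=0$, the flow of $\dot x\in-\partial f_k(x)$ fixes the origin and leaves $C$ invariant. Let $\Gamma$ be the flow of $f_m$ on $C$. It is admissible, and $F=C\cap\{f_m=0\}$.

Where $f_m>0$, every subgradient has $e_0$-component at least $3$. Since $|s|\le1$ on $C$, every trajectory reaches $F$ before time $1$. Thus $T_t=T_1$ for $t\ge1$, and (7) gives

$$\operatorname{dist}(x,F)\le3\rho(x)\qquad(x\in C). \tag{19}$$

Step 2. Suppose that $|a_j|,|b_j|\le\tau$ for all $j\ge k$ at an initial point. We show that the trajectories of $f_k$ and $f_m$ from this point coincide.

Follow the trajectory of $f_k$, and put

$$\sigma=s-2k\tau,\quad l_1=11(\sigma-a_k),\quad l_2=3\sigma+a_k-b_k,\quad\varphi=3l_2-11\sigma.$$

The gradient $-2e_0+3p_k-3q_k$ of $\varphi$ has nonpositive inner product with the gradient of every affine piece of $f_k$. Hence $\varphi$ is nondecreasing along the trajectory.

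Let $t_0\in[0,\infty]$ be the first time at which $l_2\ge l_1$. Before $t_0$, the only piece involving $b_k$ is inactive, so $b_k$ is constant. Up to and including time $t_0$, therefore,

$$12g_k\ge l_1+11l_2=44\sigma-11b_k\ge44(\sigma-\tau).$$

If $t_0<\infty$, then $g_k=l_2$ at $t_0$, so $\varphi\ge-11\tau$ from then on. Since $g_k\ge l_2$, we conclude that $3g_k\ge11(\sigma-\tau)$ at all times.

For $j>k$, the coordinates $a_j,b_j$ do not move. Hence

$$g_j\le\max\{11(\sigma-\tau),\ 3\sigma-4\tau\}\le11\max\{\sigma-\tau,0\}\le3\max\{g_k,0\}.$$

Thus $f_m=f_k$ along the trajectory. Since $f_m\ge f_k$ everywhere, $\partial f_k\subset\partial f_m$ at its points. By uniqueness, it is also the trajectory of $f_m$.

Step 3. We hide the directions. Choose the frame $(p_j,q_j)_{j\le m}$ uniformly at random. Consider the auxiliary run in which the $i$th query is answered by the flow of $f_i$. In this run, $x_i$ depends only on the seed and the pairs with index less than $i$.

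Given these data, each $p_j$ or $q_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d-2m-1$. Its inner product with $x_i$ exceeds $\tau$ in absolute value with probability at most $1/(\tau^2(d-2m-1))$. For large $d$, with probability at least $1-\gamma$, we therefore have

$$|\langle x_i,p_j\rangle|,\ |\langle x_i,q_j\rangle|\le\tau\qquad(1\le i\le n+1,\ i\le j\le m).$$

On this event, Step 2 and induction show that the auxiliary run is the true run. By Fubini's theorem we can fix a frame such that, with probability at least $1-\gamma$, the output satisfies $|a_j(\hat x)|\le\tau$ for all $j>n$.

Step 4. We estimate the error of such an output. Let $s_0=1/(17m+1)$. The point $s_0\big(e_0+\sum_j(p_j+4q_j)\big)$ belongs to $F$ and has squared distance $1-s_0$ from $e_0$. Hence

$$R:=\|x^*-e_0\|\le1-\frac1{70n}.$$

Every point of $F$ satisfies $s-a_j\le2m\tau$ for all $j$. Since $s(\hat x)\ge1-\|\hat x-e_0\|$, the case $j=m$ gives

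$$\sqrt2\operatorname{dist}(\hat x,F)\ge1-\|\hat x-e_0\|-(2m+1)\tau\ge R-\|\hat x-e_0\|+\frac1{80n}.$$

Together with (19), this proves the first inequality.

Finally, $s(x^*)\ge1-R\ge1/(70n)$. Thus $a_j(x^*)-a_j(\hat x)\ge1/(80n)$ for each of the $n$ indices $j>n$, which proves the second inequality. □

We can now determine the complexity of (1). Call $x\in C$ an *$(\varepsilon,\delta)$-solution* if

$$\rho(x)\le\varepsilon\qquad\text{and}\qquad\|x\|\le\|x^*\|+\delta.$$

An algorithm *solves the $(\varepsilon,\delta)$-problem* if, for every admissible semigroup, it returns an $(\varepsilon,\delta)$-solution with probability at least $2/3$.

**Theorem 5.** *Let $0<\varepsilon\le\delta\le\frac12$.*

*(i) For every $\kappa>0$, the $(\varepsilon,\delta)$-problem is solved by an algorithm with at most*

$$c_\kappa\Big(\frac1\delta+\log\frac1\varepsilon\Big)$$

*evaluations and total time at most $c_\kappa\varepsilon^{-1-\kappa}$, where $c_\kappa$ depends only on $\kappa$.*

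*(ii) If $\dim H=\infty$, every algorithm that solves the $(\varepsilon,\delta)$-problem with $n$ evaluations satisfies*

$$n\ge\max\Big\{\frac1{480\,\delta},\ 2\log_2\frac1\varepsilon\Big\}.$$

*If its total time never exceeds $\Theta$, then $\Theta\ge\frac1{12\varepsilon}-\frac14$.*

**Proof.** Step 1. We prove (ii). Theorem 2(i), with $\gamma\to0$, gives $\varepsilon\ge2^{-n/2}$. In particular $n\ge1$, and Theorem 4 gives $6\delta\ge\delta+5\varepsilon\ge1/(80n)$. The bound on $\Theta$ follows from Theorem 2(ii).

Step 2. We describe the algorithm for (i). By translation, parts (ii) and (iii) of Theorem 3 hold with any anchor $p$ in place of $0$. In (13) one then uses $x_1=P_Cp$ and $u_k=P_C(t_kp+(1-t_k)y_k)$.

Choose an integer $K\ge2c$ with $K\le(K/c)^{1+\kappa}$. Put $q=c/K\le\frac12$ and $n=\lceil32c^2/\delta\rceil$. Let $j\ge0$ be the least integer with $q^j\le\varepsilon/\delta$. Then

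$$j\le1+\log_2(1/\varepsilon),\qquad K^j\le K(\delta/\varepsilon)^{1+\kappa}.$$

Let $p_0$ be the weighted mean after $n$ steps with anchor $0$ and $\Lambda=nK^j$. For $0\le i<j$, let $p_{i+1}$ be the weighted mean after $K$ steps with anchor $p_i$ and $\Lambda=K^{j-i}$, using fresh random times. The algorithm returns $p_j$.

Step 3. We estimate its error. Applying Theorem 3 conditionally at each restart, we obtain

$$\|\rho_{K^{j-i}}(p_i)\|_2\le\frac{cq^i}n,\qquad\|p_{i+1}-p_i\|_2\le(c+1)\frac{cq^i}n.$$

Consequently,

$$\|\rho(p_j)\|_2\le\frac\varepsilon{32},\qquad\|p_j-p_0\|_2\le\frac{4c^2}n\le\frac\delta8.$$

Theorem 3(i) gives $\|p_0\|\le\|x^*\|+\delta/2$. By Chebyshev's inequality, $p_j$ fails to be an $(\varepsilon,\delta)$-solution with probability at most $1/1024+1/16$.

Step 4. We estimate its cost. There are $n+jK$ evaluations. The expected total time is at most

$$4nK^j(1+\ln n)+8K^j(1+\ln K).$$

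Since $n(1+\ln n)=O_\kappa(\delta^{-1-\kappa})$, this is $O_\kappa(\varepsilon^{-1-\kappa})$. All times can be drawn in advance. If their sum exceeds ten times its expectation, return $P_C0$ without making any evaluation. This adds at most $1/10$ to the probability of failure, which remains below $1/3$. □

Finally, we return to the hypothesis of [1, 15].

**Corollary 2.** *Suppose that $\Gamma$ satisfies (3), and choose times with $L:=\sum_k\vartheta(r_k)<\infty$. Then the iteration (13) satisfies*

$$\|x_{n+1}-x^*\|^2\le\frac{32\|x^*\|^2+4L\|x^*\|}{n+4}.$$

*If $\dim H=\infty$, no algorithm improves the worst-case order $n^{-1/2}$, even for admissible semigroups with $\vartheta(1)=0$.*

**Proof.** By (3), every orbit converges in norm to a point of $F$, and $\operatorname{dist}(y_k,F)\le\vartheta(r_k)$. Hence $\|y_k\|^2\ge\|x^*\|^2-2\|x^*\|\vartheta(r_k)$. Insert this into (15), which holds for all choices of the times. The last assertion follows from Theorem 4. □

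**Remark 1.** *Any sequence of $(\varepsilon_j,\delta_j)$-solutions with $\varepsilon_j,\delta_j\to0$ converges strongly to $x^*$. Indeed, its weak cluster points belong to $F$ by the demiclosedness principle for $J_1$, and the upper limit of its norms is at most $\|x^*\|$. However, the distance to $x^*$ has no uniform rate over all admissible semigroups: the proof of Theorem 2(ii) gives $\|\hat x-x^*\|\ge\frac13$ with high probability, however large $n$ and $\Theta$ are. This is why Theorem 5 uses the residual and the norm.*

**Remark 2.** *For strongly continuous one-parameter semigroups, Theorems 3 and 5 remove hypothesis (3) from the method of Tang, Cai and Liu [15], at the price of random times and averaging. With restarts, the method uses the optimal number of evaluations up to a constant factor. Upper bounds of order $n^{-1/2}$, like that in Corollary 2, were obtained for Halpern's iteration under linear error bounds in [2].*

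**Remark 3.** *We have not decided whether $\kappa=0$ is possible in Theorem 5(i). The discrete and discontinuous semigroups also allowed in [15] are not treated here.*

## References

[1] A. Aleyner, Y. Censor, *Best approximation to common fixed points of a semigroup of nonexpansive operators*, J. Nonlinear Convex Anal. **6**(2005), 137–151.

[2] P. Barros, V. Guigues, R. Behling, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451.

[3] N. Bou-Rabee, J. M. Sanz-Serna, *Randomized Hamiltonian Monte Carlo*, Ann. Appl. Probab. **27**(2017), 2159–2194.

[4] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM **71**(2024).

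[6] K. Choi, D. Lee, J. Bonitati, Z. Qian, J. Watkins, *Rodeo algorithm for quantum computing*, Phys. Rev. Lett. **127**(2021), 040505.

[7] U. Jang, E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947.

[8] U. Kohlenbach, A. Koutsoukou-Argyraki, *Effective asymptotic regularity for one-parameter nonexpansive semigroups*, J. Math. Anal. Appl. **433**(2016), 1883–1903.

[9] S. Lacoste-Julien, M. Schmidt, F. Bach, *A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method*, arXiv:1212.2002.

[10] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15**(2021), 405–418.

[11] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] J. Park, E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, in: Proc. 39th International Conference on Machine Learning, PMLR **162**, 2022.

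[13] T. Shimizu, W. Takahashi, *Strong convergence to common fixed points of families of nonexpansive mappings*, J. Math. Anal. Appl. **211**(1997), 71–83.

[14] T. Suzuki, *Some comments about recent results on one-parameter nonexpansive semigroups*, Bull. Kyushu Inst. Tech. Pure Appl. Math. **54**(2007), 13–26.

[15] Y. Tang, Y. Cai, L. Liu, *Approximation to minimum-norm common fixed point of a semigroup of nonexpansive operators*, Math. Commun. **18**(2013), 87–96.

[16] B. Woodworth, N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in: Advances in Neural Information Processing Systems **29**, 2016.
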